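# Quasi-kernel polynomials from short recurrences: a power-law lower bound for regions with an inward corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-kernel polynomials are substitutes for kernel polynomials that can be computed from any polynomial basis, in particular from one with a short recurrence. In this paper, a lower bound for the resulting loss of optimality is derived. We consider a piecewise analytic Jordan curve without cusps that has an inward corner and has the origin in its exterior. The inner product is given by arc length or area, with a suitable weight. For every fixed recurrence length $s$, there is a $\gamma>0$ such that, for large $N$, the quasi-kernel polynomials of any $s$-term basis exceed the minimal norm by a factor $N^\gamma$ at some degree $n\le N$. No boundedness, stability or conditioning assumption is made on the recurrence. The same loss occurs for the best linear combination of the last $N^\gamma$ basis polynomials. For polygons, a power of $N$ is also an upper bound for the least possible loss.

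*Keywords:* Kernel polynomials; quasi-kernel polynomials; short recurrences; lower bounds; Faber polynomials; quasi-minimal residual algorithm.

## 1. Introduction

Minimal residual iterations for non-Hermitian linear systems are described by kernel polynomials, and the underlying orthogonal polynomials rarely satisfy short recurrences. For matrices, this is the theorem of Faber and Manteuffel [3]. For the area inner product on a region with piecewise analytic boundary and no cusps, a recurrence of fixed length forces the boundary to be an ellipse (see [15], and [10] for an earlier result of this type).

The quasi-minimal residual method (QMR) [6] therefore gives up orthogonality. Freund [5] showed that its residual polynomials are instances of *quasi-kernel polynomials*, which are defined for an arbitrary basis and can be updated cheaply whenever the basis has a short recurrence. This raises the question of how close they can come to the kernel polynomials if the recurrence is chosen in the best possible way (cf. [9, Chapter 6]).

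The results in [3,10,15] concern exact orthogonality and give no lower bound for the loss. Nor can a loss be detected in the $n$th root sense, since two-term recurrences already attain the optimal convergence factor of a region [2,4].

In this paper, we show that an inward corner forces a loss that grows like a power of the degree. This holds for every fixed recurrence length, with arbitrary coefficients and arbitrary scaling of the basis.

Two lines of earlier work are closest to ours. Wagner [16] and Beck [1] studied Erdős's problem on the partial products of a sequence of linear factors with zeros on the unit circle, and Beck proved that their maximum modulus reaches a power of the degree. That is a statement about two-term recurrences with restricted zeros. Gardiner and Pommerenke [8] and Saff and Stylianopoulos [14] showed that an inward corner obstructs balayage from the interior and drives the zeros of asymptotically extremal polynomials to the boundary. Lemma 5.1 below is a quantitative form of their mechanism. For longer recurrences, successive polynomials need not have common zeros, and we work with volumes of subspaces instead.

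Section 2 collects preliminaries. In Section 3, we state the lower bound and reduce it to a theorem on subspaces, which is proved in Sections 4 and 5. Section 6 contains an upper bound and an application to QMR, and Section 7 some concluding remarks.

We write $\mathscr P_n$ for the complex polynomials of degree at most $n$, and $\|\cdot\|_S$ for the maximum norm on a set $S$. The *volume* of a system of vectors is the square root of its Gram determinant. The orthogonal projection onto $V$ is $P_V$, and $\|\cdot\|_F$ is the Frobenius norm. Intervals of indices consist of integers. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the curve, the weight and the recurrence length.

## 2. Kernel, quasi-kernel and Faber polynomials

### 2.1. The setting

Let $\Gamma$ be a Jordan curve consisting of finitely many closed analytic arcs, which meet at corners $z_i$ with exterior angles $\alpha_i\pi$, $0<\alpha_i<2$. A corner is *inward* if $\alpha_i<1$. Let $G$ be the interior of $\Gamma$, assume that $0\notin\overline G$, and let $d(z)$ be the distance from $z$ to the set of corners.

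We consider the two types of inner products in [5, (2.12)]:

$$
\langle p,q\rangle=\int_\Gamma p\,\overline q\,\omega\,|dz|,\qquad \omega \text{ integrable},\quad \omega\ge c\,d^{\,b}\ \text{ for some } b\ge0, \tag{2.1}
$$

$$
\langle p,q\rangle=\iint_G p\,\overline q\,\omega\,dA,\qquad c\le\omega\le C. \tag{2.2}
$$

The normalized kernel polynomial of degree $n$ attains

$$
E_n:=\min\{\langle\psi,\psi\rangle^{1/2}:\ \psi\in\mathscr P_n,\ \psi(0)=1\}.
$$

Polynomials $\varphi_0,\dots,\varphi_N$ with $\deg\varphi_j=j$ form an *$s$-term basis* if

$$
z\varphi_j\in V[j-s+2,j+1]\quad(j<N),\qquad V[m,n]:=\operatorname{span}\{\varphi_j:\ \max(m,0)\le j\le n\}.
$$

We only use the consequence

$$
\mathscr P_k\,V[m,n]\subset V[m-sk,n+k],\qquad n+k\le N. \tag{2.3}
$$

By [5, Theorem 3.2], the quasi-kernel polynomials of the basis are

$$
\psi_n(z)=\sum_{j=0}^n\overline{\varphi_j(0)}\,\varphi_j(z)\Big/\sum_{j=0}^n|\varphi_j(0)|^2 . \tag{2.4}
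$$

### 2.2. Facts from conformal mapping

After a dilation, $\Gamma$ has capacity one. Let $\Phi(z)=z+O(1)$ map the exterior of $\Gamma$ conformally onto $|\xi|>1$, and let $\Psi:=\Phi^{-1}$ and $R_0:=|\Phi(0)|$. Set $g:=\log|\Phi|$ outside $\Gamma$ and $g:=0$ on $\overline G$. For $\rho\ge1$, let $\Gamma_\rho$ and $\mu_\rho$ be the images under $\Psi$ of the circle $|\xi|=\rho$ and of its normalized arc length. Then

$$
\int\log|z-\zeta|\,d\mu_\rho(\zeta)=\log\rho,\qquad z\in\Gamma. \tag{2.5}
$$

Near $z_i$, we have $|\Phi(z)-\Phi(z_i)|\asymp|z-z_i|^{1/\alpha_i}$ and $|\Phi'(z)|\asymp|z-z_i|^{1/\alpha_i-1}$. The same holds for the interior conformal map, with $2-\alpha_i$ in place of $\alpha_i$ [12, Section 3.4]. In particular, $\operatorname{dist}(\Gamma,\Gamma_{1+1/N})\ge cN^{-2}$.

The Faber polynomial $F_k$ is the polynomial part of $\Phi^k$, and it is monic. Since $\Gamma$ has bounded rotation, there is a constant $C_0\ge1$ with [7, Chapter I]

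$$
\|F_k\|_\Gamma\le C_0,\qquad\text{and hence}\qquad |F_k-\Phi^k|\le C_0+1\ \text{ outside }\Gamma. \tag{2.6}
$$

Near a point of $\Gamma$ that is not a corner, $\Phi$ continues analytically into $G$, with $|\Phi|<1$ there. In a full neighborhood of such a point,

$$
F_k-\Phi^k\to0\quad\text{uniformly}. \tag{2.7}
$$

Indeed, the difference is the Cauchy integral of $\Phi^k$ over $\Gamma$ with a small arc pushed into $G$. This integral tends to zero by the Riemann–Lebesgue lemma and dominated convergence.

From now on, $\|\cdot\|$ is the norm of an inner product (2.1). For $p\in\mathscr P_n$, set

$$
\hat p(\xi):=p(\Psi(\xi))\prod_i\bigl(1-\Phi(z_i)/\xi\bigr)^{b'}=\sum_{i\le n}c_i(p)\,\xi^i ,
$$

where the integer $b'$ is fixed so large that

$$
\sum_i|c_i(p)|^2\le C\|p\|^2 . \tag{2.8}
$$

Evaluating $\hat p$ on $|\xi|=\rho$, for fixed $\rho>1$ and for $\rho=1+1/(n+1)$, we obtain

$$
\|p\|_{\Gamma_\rho}\le C_\rho\,\rho^n\|p\|,\qquad \|p\|_\Gamma\le(n+2)^C\|p\|. \tag{2.9}
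$$

Finally, we fix $R:=\max(32C_0^3,\,2R_0)$. By (2.6), $|F_k|\ge R^k/2$ on $\Gamma_R$.

## 3. A lower bound for quasi-kernel polynomials

### 3.1. Statement of the results

**Theorem 3.1.** *Let $\Gamma$ be as in Section 2.1, with at least one inward corner. Let the inner product be (2.1) or (2.2), and let $s\ge2$. There are $\gamma>0$ and $N_0$, depending only on these data, such that the following holds for every $N\ge N_0$ and every $s$-term basis $\varphi_0,\dots,\varphi_N$.*

(i) *For some $n\le N$, the quasi-kernel polynomial satisfies $\langle\psi_n,\psi_n\rangle^{1/2}\ge N^\gamma E_n$.*

(ii) *For some $n\le N$, every $\psi\in V[n-N^\gamma,n]$ with $\psi(0)=1$ satisfies $\langle\psi,\psi\rangle^{1/2}\ge N^\gamma E_n$.*

Note that the basis may depend on $N$. Theorem 3.1 follows from a statement that involves only the subspaces $V[m,n]$.

**Theorem 3.2.** *Let $\Gamma$ and $s$ be as in Theorem 3.1, and let the inner product be (2.1). There is an $\varepsilon>0$ such that, for all large $N$ and every $s$-term basis, some $j\le N$ satisfies*

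$$
\|v\|_{\Gamma_R}\le N^{-\varepsilon}R^j\|v\|\qquad\text{for all } v\in V[j-N^\varepsilon,j].
$$

### 3.2. Proof of Theorem 3.1

First, we show that in both cases there is a norm of type (2.1) with

$$
\|p\|\le C R_0^{-n}\,\langle p,p\rangle^{1/2}/E_n,\qquad p\in\mathscr P_n. \tag{3.1}
$$

For (2.1), this says that $E_n\le CR_0^{-n}$, which follows by testing with $F_n/F_n(0)$ for large $n$.

For (2.2), let $P'=p$ and $P\circ\Psi=\sum a_k\xi^k$. The integral of $|p|^2$ over the interior of $\Gamma_\rho$ equals $\pi\sum k|a_k|^2\rho^{2k}$. Taking $P=F_{n+1}$ gives $E_n\le C(n+1)^{-1/2}R_0^{-n}$.

Since $\Gamma$ is a quasicircle, the strong Grunsky inequality [11, Section 9.4] gives
$$
\sum_{k<0}|k||a_k|^2\le(1-c)\sum_{k>0}k|a_k|^2 .
$$
Hence the integral for $\rho=1+1/(n+1)$ is at most $C\langle p,p\rangle$. For $z\in\Gamma$, the disk about $z$ of radius $c\,d(z)/(n+1)$ lies inside this $\Gamma_\rho$. Applying the mean value inequality on these disks and integrating over $z$, we get

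$$
\int_\Gamma|p|^2\,d(z)\,|dz|\le C(n+1)\langle p,p\rangle .
$$

This proves (3.1), with the weight $d$ on the left.

Now set $B:=N^\gamma$, with $N$ large. Suppose that $\psi\in\mathscr P_n$, $\psi(0)=1$ and $\langle\psi,\psi\rangle^{1/2}\le BE_n$. Then

$$
\|\psi\|\le B^2R_0^{-n},\qquad B^{-C}(R/R_0)^n\le\|\psi\|_{\Gamma_R}\le B^2(R/R_0)^n. \tag{3.2}
$$

The upper bounds follow from (3.1) and (2.9). The lower bound follows from the three circles theorem for $\xi^{-n}\psi(\Psi(\xi))$, with radii $\sqrt{R_0}$, $R_0$, $R$.

Let $j$ be given by Theorem 3.2. If $\gamma/\varepsilon$ is small, (3.2) with $n=j$ is impossible for $\psi\in V[j-N^\gamma,j]$. This proves (ii).

If (i) fails, then every $\psi_n$ satisfies (3.2). Let $k:=\lceil C'\log B\rceil$, with a large constant $C'$. By (2.4), there is a $t\in(0,1]$ with
$$
v:=\psi_j-t\psi_{j-k}\in V[j-k,j].
$$
If $j<k$, take $v:=\psi_j$ instead. By (3.2), $\|v\|_{\Gamma_R}\ge B^{-C}(R/R_0)^j$ and $\|v\|\le B^CR_0^{-j}$. For small $\gamma$, this contradicts Theorem 3.2. □

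### 3.3. Conventions for the proof of Theorem 3.2

Let $\alpha\pi$ be the exterior angle at an inward corner, and set

$$
\theta:=\frac1{2-\alpha}\in(\tfrac12,1),\qquad \sigma:=\frac{1-\theta}3,\qquad M:=\lceil N^\varepsilon\rceil,\qquad w:=2M,
$$

where $0<\varepsilon\le\sigma/10$. We assume that the assertion fails for a sequence $N\to\infty$. For these $N$, there are thus $s$-term bases and polynomials

$$
\pi_j\in V[j-M,j],\qquad \|\pi_j\|=1,\qquad \|\pi_j\|_{\Gamma_R}\ge R^j/M,\qquad 0\le j\le N. \tag{3.3}
$$

The constants $c,C$ do not depend on $\varepsilon$. Estimates are asserted for large $N$ in the sequence, where "large" may depend on $\varepsilon$. We take the $\varphi_j$ monic and set

$$
\delta(m,n):=\log\operatorname{dist}(\varphi_n,V[m,n-1]).
$$

This quantity is nondecreasing in $m$.

The idea of the proof is as follows. If $\varepsilon$ is small, there is a length $\ell$ for which multiplication by $F_\ell$ nearly maps $V[n,n+\ell]$ onto $V[n+\ell,n+2\ell]$. Since $F_\ell$ is small inside $G$, values inside $G$ must then decay geometrically as the window advances. The inward corner rules out such decay.

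## 4. A regular range of degrees

The recurrence coefficients are unrestricted, so the basis may be arbitrarily close to linear dependence. In this section, we find a long range of degrees in which this effect is under control.

### 4.1. A volume estimate

**Lemma 4.1.** *There are at least $N+1-w$ unit vectors, each lying in some $V[n-w,n]$ with $n\le N$, whose volume is at least $M^{-CN}$.*

**Proof.** Set
$$
w_0:=\lceil\log^5N\rceil,\qquad w_1:=\lceil\log^{10}N\rceil,\qquad \tau:=e^{-\log^4N},\qquad r:=N-8w_1 .
$$
For $j\ge0$, $n\le N$ and $w_1\le n-j\le2w_1$, let $v_{j,n}:=F_{n-j}\pi_j$. Then $v_{j,n}\in V[n-w,n]$ and $\|v_{j,n}\|\le C_0$.

Let $\mathcal A$ be the matrix with rows $0\le i\le N$, columns $(j,n)$, and entries $R^{i-n}c_i(v_{j,n})$. Define

$$
f_j(x)=\sum_{k=0}^{w_0}f_{j,k}x^k,\qquad f_{j,k}:=R^{-k}c_{j-k}(\pi_j),
$$

and let $\mathcal A'$ have entries $f_{j,n-i}$, where undefined coefficients are zero. By (2.6), (2.8) and Parseval's identity on $|\xi|=R$, the spectral norm of $\mathcal A-\mathcal A'$ is at most $\tau$.

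We have $|f_j|\le C$ for $|x|\le16$, and $\max_{|x|=1}|f_j|\ge c/M$ by (3.3). The three circles theorem gives a point on $|x|=1/2$ with $|f_j|\ge M^{-C}$. By the Poisson–Jensen formula, the geometric mean of $|f_j|$ on the unit circle is at least $M^{-C}$, and $f_j$ has at most $\beta:=\lceil C\log N\rceil$ zeros in $|x|\le4$.

Let $q_j$ be the monic polynomial with these zeros. Then $|f_j/q_j|\le C$ for $|x|\le5$, and Harnack's inequality gives

$$
|q_j/f_j|\le N^C\qquad\text{for }|x|\le2. \tag{4.1}
$$

*Step 1: $\mathcal A'$ has at least $r$ singular values $\ge2\tau$.* Otherwise, there is a sequence $y$ supported in $S:=[4w_1,N-4w_1]$, with $\max|y_i|=1$, such that
$$
|(f_j*y)(n)|\le2\tau\sqrt N\qquad\text{for all columns }(j,n).
$$
Here $*$ denotes convolution with the coefficient sequence.

Given $n\in S$, take $j:=n+\beta-2w_1$. We convolve with the Taylor coefficients of $q_j/f_j$, the $k$th of which is at most $N^C2^{-k}$ by (4.1). This yields

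$$
|(q_j*y)(n+p)|\le\tau^{1/2},\qquad 0\le p\le\beta. \tag{4.2}
$$

Consider the Toeplitz determinants
$$
T_k(n):=\det[y_{n+p-q}]_{p,q=0}^{k-1},\qquad t_k:=\max_n|T_k(n)|.
$$
We have $t_0=t_1=1$, and $T_k(n)=0$ for $k\ge1$ and $n\notin S$. Since $q_j$ is monic, a column operation and (4.2) give $t_{\beta+1}\le(\beta+1)!\,\tau^{1/2}$.

On the other hand, the Desnanot–Jacobi identity reads

$$
T_{k+1}(n)T_{k-1}(n)=T_k(n)^2-T_k(n+1)T_k(n-1).
$$

At a maximizer of $|T_k(n)|e^{n^2/N^2}$, we have
$$
|T_k(n+1)T_k(n-1)|\le e^{-2/N^2}|T_k(n)|^2,\qquad t_k\le e\,|T_k(n)|.
$$
Hence $t_k^2\le(eN)^2t_{k+1}t_{k-1}$, and by induction
$$
t_{\beta+1}\ge(eN)^{-\beta(\beta+1)}\ge e^{-C\log^3N}.
$$
This contradicts the upper bound.

*Step 2: the product of the $r$ largest singular values.* Keep only the columns of $\mathcal A'$ for which $j\le N-10w_1$ is a multiple of $w_0+w_1+1$. Their number $r'$ satisfies $0\le r-r'\le2Nw_0/w_1$. Columns with different $j$ now have disjoint supports.

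For fixed $j$, the columns are, up to reversal, the coefficient vectors of $f_j,xf_j,\dots,x^{w_1}f_j$. For monic $q$, the $L^2$ norm of $qf_j$ on the unit circle is at least the geometric mean of $|f_j|$. By Gram–Schmidt, the $r'$ columns therefore have volume at least $M^{-CN}$.

Since $\tau^{r-r'}\ge e^{-N}$, Step 1 shows that the product of the $r$ largest singular values of $\mathcal A'$ is at least $M^{-CN}$. The corresponding singular values of $\mathcal A$ are at least half as large.

*Step 3: selection of the vectors.* The matrix $\mathcal A$ has at most $(Cw_1)^N\le M^N$ minors of order $r$. By the Cauchy–Binet formula, one of them has modulus at least $M^{-CN}$. It equals
$$
R^{\sum i-\sum n}\det[c_i(v_{j,n})],
$$
with sums over its rows and columns. As $c_i(v_{j,n})=0$ for $i>n$, a nonzero minor has $\sum i\le\sum n$. Thus $|\det[c_i(v_{j,n})]|\ge M^{-CN}$. By (2.8), the selected $v_{j,n}$, once normalized, have the required volume. □

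### 4.2. Averaging over the degrees

**Lemma 4.2.** *There is an interval $J\subset[0,N-N^\sigma]$ with $|J|\ge N^{1-3\varepsilon}$, and there is a nonincreasing function $a$ on $[w,N^\sigma]$ with $0\le a\le C\log M$, with the following property. If $\mathbf E$ denotes the average over $m\in J$, then*

$$
\mathbf E\bigl(\delta(m+i,m+j)-\delta(m+i',m+j')\bigr)\le a(j-i)-a(j'-i')+N^{-1/2} \tag{4.3}
$$

*whenever $i,i'\ge0$, $\ j\le j'\le N^\sigma$, $\ j-i\ge w$ and $j'-i'\ge w$.*

**Proof.** *Step 1: an interval on which the basis is not too dependent.* Let $e_n$ be a unit vector in $V[n-w,n]\ominus V[n-w,n-1]$. Let $\langle\cdot,\cdot\rangle_e$ be the inner product on $\mathscr P_N$ for which $e_0,\dots,e_N$ are orthonormal.

The splitting $V[n-w,n]=V[n-w,n-1]\oplus\mathbb Ce_n$ is orthogonal for both inner products. By induction on $n$, the two inner products agree on each $V[n-w,n]$. Hence the vectors in Lemma 4.1 have volume at most one for $\langle\cdot,\cdot\rangle_e$.

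Let $\mathcal G$ be the Gram matrix of the $e_n$ for (2.1), and let $\tau_1:=e^{-N/w}$. By Lemma 4.1, the product of all but at most $w$ eigenvalues of $\mathcal G$ is at least $M^{-CN}$. Therefore
$$
\det(\mathcal G+\tau_1\mathrm{Id})\ge M^{-CN}.
$$
This determinant is the product of the squared distances from $e_n$ to $V[0,n-1]$ for the inner product $\langle\cdot,\cdot\rangle+\tau_1\langle\cdot,\cdot\rangle_e$.

Split $[0,N]$ into $w^2$ nearly equal intervals. On one of them, $I=[m_0,m_1]$, the product is at least $M^{-C|I|}$. This remains true if $V[0,n-1]$ is replaced by $V[m_0-w,n-1]$.

Now take an orthonormal basis of $V[m_0-w,m_0-1]$, followed by the $e_n$ with $n\in I$. This system is orthonormal for $\langle\cdot,\cdot\rangle_e$. Its Gram matrix $\mathcal G_I$ for (2.1) has unit diagonal and order at most $2|I|$, and
$$
\det(\mathcal G_I+\tau_1\mathrm{Id})\ge M^{-C|I|}.
$$
By the arithmetic–geometric mean inequality, every eigenvalue of $\mathcal G_I+\tau_1\mathrm{Id}$ is at least $M^{-C|I|}$, which exceeds $2\tau_1$. It follows that $\det\mathcal G_I\ge M^{-C|I|}$. With
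$$
\Delta(n):=\delta(m_0-w,n),\qquad \vartheta_n:=\delta(n-w,n)-\Delta(n)\ge0,
$$
this means that

$$
\sum_{n\in I}\vartheta_n\le C|I|\log M. \tag{4.4}
$$

*Step 2: $\Delta$ rarely drops.* Let $I'$ consist of the last $\lfloor|I|/(2s+2)\rfloor$ elements of $I$. Call a pair $n<n'$ in $I'$ a *drop* if

$$
\Delta(n)-\Delta(n')>\vartheta_{n'}+\log^2N .
$$

Let $n_*:=\min I'$ and $m(n):=n_*-w-2s(n-n_*)$, so that $m(n)\ge m_0-w$ on $I'$. Set

$$
\varrho(n):=R^{-n}\max\{\|v\|_{\Gamma_R}:\ v\in V[m(n),n],\ \|v\|=1\}.
$$

By (3.3) and (2.9), $1/M\le\varrho\le C$. Let $v$ attain $\varrho(n)$, and let $k:=n'-n$. Testing with $F_kv$ shows that $\varrho(n')\ge\varrho(n)/(2C_0)$ for all $n<n'$.

The coefficient of $z^n$ in $v$ has modulus at most $e^{-\Delta(n)}$. For a drop, $F_kv$ is therefore within $e^{-\log^2N}$ of its projection $v'$ onto $V[m(n)-sk,n'-1]$. By (2.9),
$$
\|v'\|\le C_0,\qquad \|v'\|_{\Gamma_R}\ge R^{n'}\varrho(n)/4 .
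$$
Testing with $F_1v'\in V[m(n'),n']$ gives
$$
\varrho(n')\ge R\varrho(n)/(8C_0^2)\ge4C_0\,\varrho(n).
$$
Consequently, at most $C\log N$ disjoint subintervals of $I'$ can contain a drop.

*Step 3: the choice of $J$.* Split $I'$ into $\lceil\log^2N\rceil$ nearly equal intervals. By Step 2 and (4.4), one of them, $J'$, contains no drop and satisfies $\sum_{J'}\vartheta_n\le C|J'|\log M$.

Choose $m_2$ in the first and $m_3$ in the third quarter of $J'$ such that the sum of $\vartheta_n$ over each of $[m_2,m_2+N^\sigma]$ and $[m_3,m_3+N^\sigma]$ is at most $CN^\sigma\log N$. Set

$$
J:=[m_2,m_3-1],\qquad a(k):=\mathbf E\bigl(\delta(m-k,m)-\Delta(m)\bigr).
$$

The averaged quantity is nonincreasing in $k$ and lies in $[0,\vartheta_m]$. Replacing $m$ by $m+j$ in it changes the average by at most $CN^\sigma\log N/|J|$. Moreover, since $J'$ contains no drop,

$$
\mathbf E\bigl(\Delta(m+j)-\Delta(m+j')\bigr)=\frac1{|J|}\sum_{l=j}^{j'-1}\bigl(\Delta(m_2+l)-\Delta(m_3+l)\bigr)\le\frac{CN^\sigma\log^2N}{|J|}.
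$$

These estimates give (4.3). □

## 5. Values inside the region

Define

$$
\kappa_{m,n}(\zeta):=\log\max\{|v(\zeta)|:\ v\in V[m,n],\ \|v\|=1\}.
$$

The finitely many points where one of these functions equals $-\infty$ do not affect the integrals below.

We use the coordinates $\zeta(x,y):=\Psi(e^{ix-y})$ on a small closed square $|x-x_0|\le y_0$, $|y|\le y_0$. The square is chosen away from the corners, so that this map is conformal, sends $y>0$ into $G$, and has an image on which (2.7) holds. Fix a smooth $\chi\ge0$ with integral one and support in $|x-x_0|<y_0/2$, and write

$$
[u](y):=\int\chi(x)\,u(\zeta(x,y))\,dx .
$$

### 5.1. The effect of the corner

The next lemma is the only place where the inward corner is needed.

**Lemma 5.1.** *If $m+M\le n\le N$ and $0\le y\le y_0/4$, then $\bigl|[\kappa_{m,n}](y)\bigr|\le CN^\theta\log N$.*

**Proof.** The upper bound follows from (2.9). For the lower bound, we use $\kappa_{m,n}\ge\log|\pi_n|$.

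The function $h:=C\log N-\log|\pi_n|$ is superharmonic. By (2.9) and the Bernstein–Walsh inequality, we may assume that $h+ng\ge0$ in $\mathbb C$. Outside $\Gamma$, the function $h+ng$ is superharmonic, and by (3.3) it is at most $C\log N$ at some point of $\Gamma_R$.

Let $\rho:=N^{-\alpha/2}$. Take closed disks $D_e$ outside and $D_i$ inside $\Gamma$, of radius $c\rho$, centered on the bisector of the corner at distance $\rho$ from it. In the exterior of $\Gamma$, the harmonic measure of $D_e$ seen from $\Gamma_R$ is at least $c\rho^{1/\alpha}=cN^{-1/2}$. Hence $h(z_e)\le C\sqrt N\log N$ for some $z_e\in D_e$.

The disk of radius $5\rho$ about $z_e$ contains $D_i$, and on it $h\ge-ng\ge-C\sqrt N$. By the mean value inequality, $h\le C\sqrt N\log N$ at some point of $D_i$.

Let $D_0\subset G$ be the image of the closed disk of radius $y_0/8$ about $(x_0,y_0/2)$. In $G$, the harmonic measure of $D_0$ seen from $D_i$ is at least $c\rho^{1/(2-\alpha)}$. Since $h\ge0$ in $G$,

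$$
\min_{D_0}h\le C\rho^{-1/(2-\alpha)}\sqrt N\log N=CN^\theta\log N .
$$

Finally, consider the rectangle $[x_0-y_0,x_0+y_0]\times[y,y_0]$. Its Poisson kernel, for poles corresponding to $D_0$, is bounded below on the part of the base where $\chi\neq0$, uniformly in $y$. Thus $[h](y)\le C\min_{D_0}h$. □

### 5.2. Enlarging a window

Next, we bound the growth of $\kappa_{m,m+k}$ with $k$. For a subspace $V$ with orthonormal basis $p_1,\dots,p_r$, let
$$
d\nu_V:=\sum_i|p_i|^2\,\omega\,|dz|,
$$
and let $\operatorname{vol}(f;V)$ be the volume of $fp_1,\dots,fp_r$. The function
$$
u_V(\zeta):=\log\operatorname{vol}(z-\zeta;V)
$$
is smooth and subharmonic, because it is the logarithm of the norm of a nonvanishing vector-valued polynomial in $\zeta$.

**Lemma 5.2.** *For $V=V[m,n]$,*

$$
0\le u_V(\zeta)-\int\log|z-\zeta|\,d\nu_V(z)\le(s+1)\log\frac{\max_{z\in\Gamma}|z-\zeta|}{\min_{z\in\Gamma}|z-\zeta|}. \tag{5.1}
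$$

**Proof.** Choose the $p_i$ so that the $fp_i$ are orthogonal. Jensen's inequality then gives $\log\operatorname{vol}(f;V)\ge\int\log|f|\,d\nu_V$. With $f=z-\zeta$, this is the left inequality.

Let $\zeta\notin\Gamma$ and $V':=V[m+s,n-1]$. Both $V'$ and $fV'$ are subspaces of $V$, of the same codimension $k\le s+1$. Hence

$$
\operatorname{vol}(f;V)\le\|f\|_\Gamma^k\operatorname{vol}(f;V'),\qquad
\operatorname{vol}(1/f;V)\le\|1/f\|_\Gamma^k\operatorname{vol}(1/f;fV').
$$

The two volumes on the right have product one. Multiplying the inequalities and applying the Jensen bound to $1/f$ completes the proof. □

**Lemma 5.3.** *There are smooth functions $U_k$, $2w\le k\le N^\sigma$, such that*

$$
0\le\mathbf E(\kappa_{m,m+k'}-\kappa_{m,m+k})\le U_{k'}-U_k,\qquad k\le k', \tag{5.2}
$$

$$
[U_k-U_{2w}](0)\le C\log N, \tag{5.3}
$$

$$
[U_k]'(y)\le C\sqrt{kw},\qquad [U_{2w}]'(y)\ge-Cw,\qquad 0\le y\le y_0/2. \tag{5.4}
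$$

*Moreover, uniformly for $N^{\sigma/2}\le k\le N^\sigma$,*

$$
\mathbf E\int\bigl||F_k|^4-1\bigr|\,d\nu_{V[m,m+k]}=o(k). \tag{5.5}
$$

**Proof.** The polynomials
$$
\varphi_m,\dots,\varphi_{m+s},\quad (z-\zeta)\varphi_{m+s},\dots,(z-\zeta)\varphi_{m+k-1}
$$
form a basis of $V[m,m+k]$, related to $\varphi_m,\dots,\varphi_{m+k}$ by a unit triangular matrix. Let $Q_k$ be the Gram matrix of the first $s+1$ of them modulo the span of the others. Then $0<Q_{k'}\le Q_k$.

Evaluation at $\zeta$ vanishes on that span. Hence $\exp(2\kappa_{m,m+k}(\zeta))$ is the quadratic form of $Q_k^{-1}$ at a vector that does not depend on $k$. All eigenvalues of $Q_kQ_{k'}^{-1}$ are at least one, so the largest is at most their product. This gives

$$
0\le\kappa_{m,m+k'}-\kappa_{m,m+k}\le\tfrac12\log(\det Q_k/\det Q_{k'}).
$$

Comparing the volumes of the two bases, we obtain (5.2) with $U_k:=u_k+b_k$, where

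$$
u_k:=\mathbf E\,u_{V[m+s,m+k-1]},\qquad b_k:=\sum_{i=2w+1}^k\mathbf E\bigl(\delta(m+s,m+i-1)-\delta(m,m+i)\bigr).
$$

By (4.3) and telescoping, $b_k\le(s+1)a(w)+1\le C\log N$.

By Green's formula, $\int u_k\,d\mu_\rho$ is nondecreasing in $\rho$. With (5.1) and (2.5), it follows that

$$
0\le\int u_k\,d\mu_1\le\int u_k\,d\mu_{1+1/N}\le C\log N .
$$

Therefore $\int(U_k-U_{2w})\,d\mu_1\le C\log N$. The integrand is nonnegative, which gives (5.3) and also $b_k\ge-C\log N$.

Since $U_{2w}=u_{2w}\le Cw$ on $\Gamma$, we deduce that $\int\max(u_k,0)\,d\mu_1\le Cw$. The function $u_k-(k-s)g$ is subharmonic outside $\Gamma$ and bounded at infinity. The Poisson inequality yields

$$
u_k\le(k-s)g+Cw(1+1/g)\qquad\text{outside }\Gamma. \tag{5.6}
$$

Applying the maximum principle inside the level curve $g=\sqrt{w/k}$, we get $U_k\le C\sqrt{kw}$ on $\overline G$.

By (5.1), $\int|U_{2w}(\zeta(x,y))|\,dx\le Cw$ for $|y|\le y_0$. As $U_k\ge U_{2w}$, we also have

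$$
\int|U_k(\zeta(x,y))|\,dx\le C\sqrt{kw},\qquad 0\le y\le y_0 .
$$

By subharmonicity,
$$
[U_k]''(y)\ge-\int\chi''(x)\,U_k(\zeta(x,y))\,dx\ge-C\sqrt{kw}.
$$
Thus $[U_k](y)+C\sqrt{kw}\,y^2$ is convex and $O(\sqrt{kw})$ on $[0,y_0]$, which gives the first bound in (5.4). The second follows in the same way, using the interval $[-y_0,y_0]$.

Finally, let $N\to\infty$ with $k\ge N^{\sigma/2}$, and let $\nu$ be a weak limit of the probability measures $\mathbf E\,\nu_{V[m+s,m+k-1]}/(k-s)$. By (5.1) and (5.6),
$$
\int\log|z-\zeta|\,d\nu(z)\le g(\zeta)\qquad\text{outside }\Gamma.
$$
The difference of the two sides is harmonic and vanishes at infinity, so equality holds. Since $g\ge0$, the measure $\nu$ has no atoms. Now $|F_k|$ is bounded on $\Gamma$ and tends to one locally uniformly away from the corners. Passing to $V[m,m+k]$ adds only mass $s+1$, and (5.5) follows. □

### 5.3. Shifting a window

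Set $L:=3s+4$ and

$$
\eta(\ell):=\frac1\ell\sum_{i=w}^{\ell}\bigl(a(i)-a(L\ell)\bigr).
$$

When $\eta(\ell)$ is small, a window in the middle of $[m,m+L\ell]$ carries only a small part of the values inside $G$.

**Lemma 5.4.** *Let $K\ge1$ be fixed, let $N^{\sigma/2}\le\ell\le N^\sigma/L$, and write $n:=m+3s\ell$. Then*

$$
\mathbf E\bigl[\exp(\kappa_{n+\ell,n+2\ell}-\kappa_{m,m+L\ell})\bigr](K/\ell)\le C_0e^{-K}+Ce^{2K}\sqrt{\eta(\ell)}+o(1),
$$

*where $C$ does not depend on $K$.*

**Proof.** Let $W:=V[n-s\ell,n+2\ell]$, and set

$$
X:=V[n,n+\ell]\ominus V[n,n+w-1],\qquad Y:=W\ominus V[n-s\ell,n+\ell+w-1].
$$

Both spaces have dimension $r:=\ell-w+1$. Let $B:X\to W$ be multiplication by $F_\ell$. In the Gram–Schmidt bases of $X$ and $Y$, the map $P_YB$ is triangular, with diagonal entries
$$
\exp\bigl(\delta(n-s\ell,n+\ell+i)-\delta(n,n+i)\bigr),\qquad w\le i\le\ell .
$$
By (4.3), $-\mathbf E\log\det(P_YB)\le\ell\eta(\ell)+1$.

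The inequality $t^2\ge1+2\log t$, applied to the singular values, gives $\|P_YB\|_F^2\ge r+2\log\det(P_YB)$. Also $\|B^*B\|_F^2\le\int|F_\ell|^4d\nu_X$. Hence

$$
\begin{aligned}
\|P_Y-BB^*\|_F^2&=r-2\|P_YB\|_F^2+\|B^*B\|_F^2\\
&\le-4\log\det(P_YB)+\int(|F_\ell|^4-1)\,d\nu_X .
\end{aligned}
$$

The average of the last integral is $o(\ell)$ by (5.5). Indeed, $\nu_X\le\nu_{V[n,n+\ell]}$, and the shift from $m$ to $n$ changes the left side of (5.5) by $O(\ell^2/|J|)$.

The same computation applies to the inclusion of
$$
X':=V[n+\ell,n+2\ell]\ominus V[n+\ell,n+\ell+w-1]
$$
into $W$, and it gives $\mathbf E\|P_Y-P_{X'}\|_F^2\le4\ell\eta(\ell)+4$. Let $P$ be the projection onto $V[n+\ell,n+2\ell]$. Since $\|P-P_{X'}\|_F^2=w=o(\ell)$, the self-adjoint operator $S:=P-BB^*$, extended by zero on $W^\perp$, satisfies

$$
\mathbf E\|S\|_F^2\le C\ell\eta(\ell)+o(\ell). \tag{5.7}
$$

For $\zeta=\zeta(x,K/\ell)$, let $k_\zeta$ be the unit vector in $V[m,m+L\ell]$ for which $v(\zeta)=e^{\kappa_{m,m+L\ell}(\zeta)}\langle v,k_\zeta\rangle$ on this space. The exponential in the lemma equals $\|Pk_\zeta\|$. By (2.3), $\mathscr P_{2\ell}W\subset V[m,m+L\ell]$, and so

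$$
\langle qv,k_\zeta\rangle=q(\zeta)\langle v,k_\zeta\rangle,\qquad q\in\mathscr P_{2\ell},\ v\in W. \tag{5.8}
$$

With $q=F_\ell$ and (2.7), this gives

$$
\|Pk_\zeta\|\le C_0|F_\ell(\zeta)|+\|Sk_\zeta\|=C_0e^{-K}+o(1)+\|Sk_\zeta\|. \tag{5.9}
$$

To estimate the last term, take
$$
q_x:=\frac1\ell\sum_{j=\ell+1}^{2\ell}e^{-ijx}F_j .
$$
By (2.7), $|q_x(\zeta)|\ge e^{-2K}/2$ for large $N$. By Parseval's identity and (2.6), $\int\chi(x)|q_x(z)|^2dx\le C/\ell$ for every $z\in\Gamma$. Therefore (5.8) implies

$$
\int\chi\,|\langle v,k_\zeta\rangle|^2dx\le4e^{4K}\int\chi\,\|q_xv\|^2dx\le\frac{Ce^{4K}}\ell\|v\|^2,\qquad v\in W.
$$

Summing over the images under $S$ of an orthonormal basis of $W$, we obtain
$$
\int\chi\,\|Sk_\zeta\|^2dx\le Ce^{4K}\|S\|_F^2/\ell .
$$
The lemma follows from (5.7), (5.9) and the Cauchy–Schwarz inequality. □

### 5.4. Proof of Theorem 3.2

Let $\ell_t:=L^t\lceil N^{\sigma/2}\rceil$, and let $T$ be maximal with $\ell_T\le N^\sigma$. Then $T\ge c\log N$. Fix $K\ge1$.

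A decrement $a(k)-a(k+1)$ occurs in $\eta(\ell)$ only if $k<L\ell$, and then with weight at most $\min(1,k/\ell)$. Hence

$$
\sum_{t<T}\eta(\ell_t)\le3a(w)\le C\varepsilon\log N .
$$

Next, set $d_t:=[U_{\ell_{t+1}}-U_{\ell_t}](K/\ell_t)\ge0$. By (5.4),

$$
d_t\le[U_{\ell_{t+1}}](K/\ell_{t+1})-[U_{\ell_t}](K/\ell_t)+CK\sqrt{w/\ell_t}.
$$

We sum over $t$ and use $U_{\ell_0}\ge U_{2w}$, both parts of (5.4), and (5.3). The result is

$$
\sum_{t<T}d_t\le[U_{\ell_T}-U_{2w}](0)+o(1)\le C\log N .
$$

There are thus a constant $C_1$, independent of $K$ and $\varepsilon$, and a scale $\ell=\ell_t$ with
$$
d_t\le C_1,\qquad \eta(\ell)\le C_1\varepsilon .
$$
By (5.2),
$$
\mathbf E[\kappa_{m,m+L\ell}-\kappa_{m,m+\ell}](K/\ell)\le C_1 .
$$

Now replace $\kappa_{m,m+\ell}$ by $\kappa_{n+\ell,n+2\ell}$, where $n=m+3s\ell$. This shifts the averaging interval by less than $N^\sigma$. By Lemma 5.1, the average changes by at most
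$$
CN^{\sigma+\theta}\log N/|J|=o(1).
$$
Jensen's inequality and Lemma 5.4 now give

$$
e^{-C_1-1}\le C_0e^{-K}+Ce^{2K}\sqrt{C_1\varepsilon}+o(1).
$$

If we first choose $K$ large and then $\varepsilon$ small, this is false for large $N$. For that $\varepsilon$, (3.3) cannot hold along a sequence $N\to\infty$. □

## 6. An upper bound and an application to QMR

### 6.1. Polygons

For polygons, the power of $N$ in Theorem 3.1 cannot be replaced by a function that grows faster than every power. We use the Newton basis studied by Fischer and Reichel [4].

**Proposition 6.1.** *Let $\Gamma$ be a polygon with $0\notin\overline G$, and let the inner product be (2.1) or (2.2). There is a two-term basis with $\langle\psi_n,\psi_n\rangle^{1/2}\le(n+2)^CE_n$ for all $n$.*

**Proof.** Write $Z(t):=\Psi(e^{2\pi it})$, and let
$$
p_n(z):=\prod_{j<n}\bigl(z-Z(t_j)\bigr),
$$
where $t_0,t_1,\dots$ is the binary van der Corput sequence. Its first $n$ terms split into at most $1+\log_2n$ sets, each equally spaced modulo one.

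Fix $z\in\Gamma$ and set $h(t):=\log|z-Z(t)|$, which has mean zero. We claim that the sum of $h$ over $k$ equally spaced points is at most $C$. To see this, compare each value with the mean of $h$ over the cell of length $1/k$ centered at the point.

Let $S$ consist of the parameters of the vertices and, on each side, of the point nearest to $z$. At distance $\rho$ from $S$, the Schwarz–Christoffel formula gives $|Z''/Z'|\le C/\rho$ and $|z-Z|\ge c\rho|Z'|$. Thus $|h''|\le C/\rho^2$, and the cells at distance at least $1/k$ from $S$ contribute at most $C\sum i^{-2}$.

Only boundedly many cells remain. Let $l$ be the length of the image of one of them. If $z$ is farther than $l$ from that image, then $h$ varies by at most $\log2$ on the cell. Otherwise $h\le\log(2l)$ there. Since all $\alpha_i<2$, the inequality $h<\log(\rho l)$ holds on at most a fraction $C\sqrt\rho$ of the cell. The mean of $h$ is then at least $\log l-C$, and the claim follows.

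Consequently, $\|p_n\|_\Gamma\le(n+2)^C$. The function $p_n/\Phi^n$ has no zeros outside $\Gamma$ and equals one at infinity. By Harnack's inequality, $|p_n(0)|\ge(n+2)^{-C}R_0^n$.

Take $\varphi_n:=p_n/\langle p_n,p_n\rangle^{1/2}$. By (2.4) and the Cauchy–Schwarz inequality,
$$
\langle\psi_n,\psi_n\rangle^{1/2}\le\sqrt{n+1}\,/\,|\varphi_n(0)|\le(n+2)^CR_0^{-n}.
$$
Finally, $E_n\ge c(n+1)^{-1/2}R_0^{-n}$, by (2.9) and the comparison of norms in Section 3.2. □

Hence, for every nonconvex polygon with $0\notin\overline G$, every fixed $s\ge2$ and all large $N$,

$$
N^\gamma\ \le\ \inf_{s\text{-term bases}}\ \max_{n\le N}\frac{\langle\psi_n,\psi_n\rangle^{1/2}}{E_n}\ \le\ N^C .
$$

### 6.2. QMR and GMRES

**Corollary 6.2.** *Let $\Gamma$ be as in Theorem 3.1. For each $N$, there are a diagonal matrix $A$ of order at most $(N+1)^2$, with eigenvalues on $\Gamma$, and a vector $r_0$ with the following property. If $N\ge N_0(\Gamma,s)$, then the quasi-minimal residuals $r_n=\psi_n(A)r_0$ of every $s$-term basis satisfy*

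$$
\max_{n\le N}\ \|r_n\|_2\,/\,\|r_n^{\mathrm{GMRES}}\|_2\ \ge\ N^{\gamma(\Gamma,s)} .
$$

**Proof.** Take $\omega=1$ in (2.1). By Carathéodory's theorem, a positive measure on at most $(N+1)^2$ points of $\Gamma$ induces the same inner product on $\mathscr P_N$. Use these points as the diagonal of $A$, and the square roots of their masses as the entries of $r_0$. Then $\|r_n^{\mathrm{GMRES}}\|_2=E_n$, and Theorem 3.1 applies. □

These matrices are normal, and their condition numbers are bounded independently of $N$. The corollary covers QMR with any weights and any second starting vector, provided that the Lanczos process runs for $N$ steps with look-ahead blocks of bounded size. It also covers quasi-minimization based on truncated orthogonalization of fixed length [13].

## 7. Concluding remarks

We have shown that, on the regions considered here, an inward corner prevents the quasi-kernel polynomials of any fixed-length recurrence from staying within a constant, or even a polylogarithmic, factor of the kernel polynomials. Some geometric assumption is necessary: on a circle with arc length, the orthonormal polynomials themselves satisfy a two-term recurrence.

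Since $E_n$ decreases geometrically, a loss of $N^\gamma$ corresponds to a delay of order $\log N$ steps. It leaves the asymptotic convergence factor unchanged. The theorem concerns banded recurrence matrices, and it makes no assertion about coupled recurrences, such as those of transpose-free QMR, whose recurrence matrix need not be banded.

The exponent produced by the proof is small and decreases with $s$. We have not determined the best exponent, nor whether it stays bounded away from zero as $s$ grows.
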